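# A Sharp Logarithmic Barrier for Mixed Integer Quadratic Programming in the Economic Load Dispatch Problem With Valve-Point Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The economic load dispatch problem with valve-point effect can be solved globally by replacing the rectified sines with piecewise-linear surrogates, keeping the quadratic costs in the objective, and calling a mixed-integer quadratic programming (MIQP) solver. We bound what this approach can achieve with any breakpoints, branching rules and feasibility cuts. On every lossless instance, a solver whose lower bound rests on $N$ convex relaxations, or on $N$ tangent planes of the total quadratic cost, cannot prove more than $R+H+A\ln N$. Here $R$ is a convex bound that ignores the ripples between valve points, while $H$ and $A$ are maxima of single-generator quantities. The coefficient of $\ln N$ can be lowered asymptotically to $A/2$, and in general no further. For every fleet of $n$ generators with data in a fixed compact set, and all but an arbitrarily small fraction of the demands, such a solver therefore needs $N=\exp(\Omega(n))$ to certify the optimum, even with a small fixed tolerance per generator. In the same setting, the smallest linearization of the quadratic cost with $G$ auxiliary variables that reaches this tolerance has size $G\exp(\Theta(n/G))$, up to a constant factor.

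## I. Introduction

The economic load dispatch problem (ELDP) asks for the cheapest way to share a demand among generating units. In the standard model of the valve-point effect [2], each unit has a convex quadratic cost plus a rectified sine. The problem has many local minima, so a guarantee of optimality requires a lower bound as well as a good dispatch.

Mixed-integer programming supplies such bounds. Pedroso, Kubo and Viana [3] interpolate the whole cost linearly. Azzam, Selvan, Lefèvre and Absil [1] approximate only the sine and leave the quadratic term in the objective, as do [4] and [5]. The adaptive algorithm of [1] converges to the global minimum, and it solves benchmarks with up to 40 units. Its analysis treats each MIQP as a single step. Pan, Jian and Yang [6] report that the MIQP of [4] stagnates on dynamic instances, and they attribute the advantage of linear models to warm starts.

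Exponential lower bounds for mixed-integer methods are known for particular families. Hijazi, Bonami and Ouorou [7] give a ball on which outer approximation needs $2^n$ cuts, and they repair it with one auxiliary variable per coordinate; see also [8]. Dadush and Tiwari [9] and Dey, Dubey and Molinaro [10] treat general split branching on constructed or randomly perturbed polytopes. Jaldén and Ottersten [11] analyze sphere decoding on random least-squares problems. None of these results gives a bound for an arbitrary prescribed instance.

This paper gives such a bound for the MIQP approach to the ELDP. It concerns solvers that obtain their bounds from convex relaxations of the model or from linearizations of the quadratic cost. There are three contributions.

(i) On every instance, the certified bound grows at most logarithmically with the work of the solver. We determine the best universal leading constant (Theorem 4 and Proposition 5).

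(ii) For every large fleet with data in a fixed compact set, the adaptive algorithm of [1] needs exponentially many relaxations for most demands (Theorem 6). The fleet need not be random or symmetric, and no choice of breakpoints helps.

(iii) In the same setting, we determine the trade-off between auxiliary variables and linear cuts. For a small fixed tolerance per generator, polynomial size requires $\Omega(n/\log n)$ auxiliary variables, and that order suffices (Theorem 7).

The obstruction belongs to the formulation. A known reformulation technique, applied to the same surrogates, reaches any fixed tolerance per generator at the root node once $n$ is large (Proposition 8).

Section II fixes the notation, and Section III reduces the work of a solver to a set of tangent planes. Section IV proves the logarithmic bound, Section V applies it to large fleets, and Section VI treats finer models. Section VII evaluates the bounds on a replicated benchmark, and Section VIII concludes.

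## II. Problem statement

Generator $i$ has an output in $I_i=[p_i^{\min},p_i^{\max}]$, with $p_i^{\min}<p_i^{\max}$. Its cost is $q_i+s_i$, where

$$q_i(t)=a_it^2+b_it+c_i,\qquad s_i(t)=d_i\,|\sin(e_i(t-p_i^{\min}))|,$$

and $a_i,d_i,e_i>0$. We omit the index for sums over generators, as in $q(p)=\sum_iq_i(p_i)$. With $f=q+s$, the lossless ELDP is

$$f^*=\min_{p\in\mathcal F}f(p),\qquad \mathcal F=\Big\{p\in\prod_iI_i:\ \sum_ip_i=D\Big\}.\tag{1}$$

In Sections III and IV, the set $\mathcal F$ may be restricted by further linear equalities and inequalities, such as line limits. We denote by $B$ the coefficient matrix of all constraints other than the capacity limits, and by $\kappa$ its rank. Thus $\kappa=1$ in (1). We always assume $\mathcal F\neq\emptyset$.

The *valve points* of generator $i$ are the zeros of $s_i$ in $I_i$. Their spacing is $h_i=\pi/e_i$. The valve points and $p_i^{\max}$ are called *grid points*, and the intervals between consecutive grid points are called *cells*. We put

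$$A=\max_i a_ih_i^2,\qquad \|v\|^2=\sum_ia_iv_i^2 .$$

A *ripple* of height at most $H$ is a family of continuous functions $r_i:I_i\to[0,H]$ that vanish at the valve points and are concave on each cell. The true term $s$ is a ripple, for which we take $H=\max_id_i$. The sawtooth, tangent and chord surrogates of [1] are also ripples.

Let $\bar r_i$ interpolate $r_i$ linearly at the grid points. It vanishes except possibly on the last cell, where it is nondecreasing. Hence $\bar r_i$ is convex and $0\le\bar r_i\le r_i$. Our baseline is

$$R=\min_{p\in\mathcal F}\,\{q(p)+\bar r(p)\},\tag{2}$$

and $x$ denotes its unique minimizer. Apart from the last cells, (2) is the classical dispatch problem without valve points.

A *quadratic model for $r$* is a mixed-integer program with variables $(p,\xi)$, feasible set $S$, and objective $q(p)+\ell(p,\xi)$ with $\ell$ affine. We require only that every $p\in\mathcal F$ extend to some $(p,\xi)\in S$ with $\ell(p,\xi)\le r(p)$.

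Since chords lie below the sine, every subproblem of Algorithm 1 in [1] is a quadratic model for $s$. The fixed surrogates in Sections III and IV of [1] give quadratic models for their own ripples.

## III. A first reduction to tangent planes

A *certificate of size $N$* for a bound $\beta$ and a ripple $r$ is a family of convex sets $C_1,\dots,C_N\subseteq\mathbb R^n\times\mathbb R$ such that:

- the sets cover the graph $\{(p,r(p)):p\in\mathcal F\}$;
- the inequality $q(p)+w\ge\beta$ holds for every $(p,w)$ in every $C_j$.

**Proposition 1.** *Each of the following yields a certificate of size $N$ for $\beta$:*

*(a) convex sets $S_1,\dots,S_N$ that cover the feasible set of a quadratic model for $r$, on each of which its objective is at least $\beta$;*

*(b) affine functions $L_1,\dots,L_N$ with $L_j\le q$ and $\max_jL_j+r\ge\beta$ on $\mathcal F$.*

*Proof.* In case (a), let $C_j$ consist of the pairs $(p,w)$ such that $w\ge\ell(p,\xi)$ for some $(p,\xi)\in S_j$. In case (b), let $C_j=\{(p,w):p\in\mathcal F,\ L_j(p)+w\ge\beta\}$. These sets are convex and have both required properties. ∎

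Case (a) describes the leaves of a branch-and-cut tree. The disjunctions are arbitrary, and each node may be strengthened up to the convex hull of its mixed-integer points. Infeasible leaves cost nothing. A convex region discarded by strong branching, or by bound tightening against the incumbent, counts as a leaf.

Case (b) describes outer approximation with $N$ cuts, even if all the mixed-integer linear master problems are solved for free.

Symmetry and dominance arguments fall outside both cases. Linearizations of the individual terms $q_i$ are treated in Section VI.

The next observation plays the role of the Helly argument in [9], but it needs only one plane per leaf.

**Proposition 2.** *A certificate of size $N$ for $\beta$ exists if and only if there is a nonempty set $Y\subset\mathbb R^n$ of at most $N$ points such that*

$$q(p)+r(p)-\min_{y\in Y}\|p-y\|^2\ge\beta\qquad\text{for all }p\in\mathcal F.\tag{3}$$

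*Proof.* The tangent plane of $q$ at $y$ is $T_y(p)=q(p)-\|p-y\|^2$. So (3) gives a certificate by Proposition 1(b).

Conversely, take a certificate. Intersect each $C_j$ with the convex hull of the graph, take closures, and discard empty sets. The result is a certificate made of compact sets. Let $(y_j,w_j)$ minimize $q(p)+w$ on $C_j$. First-order optimality gives

$$T_{y_j}(p)+w\ge q(y_j)+w_j\ge\beta\qquad\text{for all }(p,w)\in C_j .$$

Since the sets cover the graph, the points $y_j$ satisfy (3). ∎

## IV. Logarithmic growth of the certified bound

To contradict (3), we need a dispatch that is not much closer to any point of $Y$ than it is to $x$. It must also satisfy the balance exactly and have almost all its coordinates at grid points.

The following lemma produces such a dispatch. Its potential is in the tradition of pessimistic estimators for pipage rounding [12]. The idea of leaving a few coordinates fractional in exchange for nearly independent behavior appears in [13].

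**Lemma 3.** *Let $x\in\prod_i[l_i,u_i]$, where $a_i(u_i-l_i)^2\le A$ for all $i$. Let $B$ have rank $\kappa\ge1$, let $Y$ be a nonempty set of at most $N$ points, and let $0<\theta<1$. Then the polytope*

$$P=\Big\{p\in\prod_i[l_i,u_i]:Bp=Bx\Big\}$$

*contains a point $p$ that has fewer than $\kappa/(1-\theta)$ coordinates strictly between their bounds and satisfies*

$$\|p-x\|^2-\|p-y\|^2\le\frac{A}{2\theta}\ln N\qquad\text{for all }y\in Y.\tag{4}$$

*Proof.* For $y\in Y$, define

$$E_{y,i}(t)=\exp\Big(\frac{2a_i}{A}\big[(t-x_i)^2-(t-y_i)^2\big]\Big).$$

The exponent is affine in $t$, so $E_{y,i}$ is convex. Let $L_{y,i}$ be its chord on $[l_i,u_i]$, taken constant if $l_i=u_i$. Then $L_{y,i}\ge E_{y,i}>0$ on that interval.

We first show that $L_{y,i}(x_i)\le1$. Let $X$ be the centered random variable for which $x_i+X\in\{l_i,u_i\}$. Hoeffding's lemma [14] states that $\mathbb E\exp(\lambda X)\le\exp(\lambda^2(u_i-l_i)^2/8)$ for all real $\lambda$. With $z=y_i-x_i$, it gives

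$$L_{y,i}(x_i)=\mathbb E\exp\Big(\frac{2a_i}{A}(2zX-z^2)\Big)\le\exp\Big(\frac{2a_iz^2}{A}\Big[\frac{a_i(u_i-l_i)^2}{A}-1\Big]\Big)\le1 .$$

Consequently, the potential

$$W(p)=\sum_{y\in Y}W_y(p),\qquad W_y(p)=\prod_iL_{y,i}(p_i)^\theta,$$

satisfies $W(x)\le N$.

For $\eta>0$, let $p^\eta$ minimize $W(p)-\eta\,p^{\mathsf T}p$ over $P$. Let $J$ be the set of its coordinates that lie strictly between their bounds, and let $m=|J|$. We claim that $m<\kappa/(1-\theta)$. This is clear if $m\le\kappa$, so assume $m>\kappa$.

For $i\in J$, put $\gamma_{y,i}=L_{y,i}'/L_{y,i}(p_i^\eta)$. Define the $m\times m$ positive semidefinite matrix

$$Q=\sum_{y\in Y}W_y(p^\eta)\,\gamma_y\gamma_y^{\mathsf T},$$

and let $\Delta$ be its diagonal part. Direct differentiation shows that the Hessian of $W$ at $p^\eta$, in the coordinates $J$, is $\theta^2Q-\theta\Delta$.

The vectors supported on $J$ and annihilated by $B$ form a space $V$ of dimension at least $m-\kappa$. Each of them is a feasible direction at $p^\eta$, with either sign. The second-order optimality condition therefore gives

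$$v^{\mathsf T}Qv\ge\theta^{-1}\,v^{\mathsf T}\Delta_\eta v\quad(v\in V),\qquad\text{where }\Delta_\eta=\Delta+(2\eta/\theta)I .$$

By the Courant–Fischer theorem, the positive semidefinite matrix $\Delta_\eta^{-1/2}Q\Delta_\eta^{-1/2}$ has at least $m-\kappa$ eigenvalues that are at least $1/\theta$. Its diagonal entries are all less than $1$. Taking the trace gives $(m-\kappa)/\theta<m$, which is the claim.

Finally, let $p$ be a limit point of $p^\eta$ as $\eta\to0$. The points with fewer than $\kappa/(1-\theta)$ interior coordinates form a closed set, so $p$ is one of them. Moreover, $W(p)\le W(x)\le N$. For each $y\in Y$, we obtain

$$\exp\Big(\frac{2\theta}{A}\big[\|p-x\|^2-\|p-y\|^2\big]\Big)\le W_y(p)\le N,$$

which is (4). ∎

**Theorem 4 (logarithmic barrier).** *Consider any instance and any ripple of height at most $H$. If $\beta$ has a certificate of size $N$, then for every $\theta\in(0,1)$,*

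$$\beta\le R+\Big(\Big\lceil\frac{\kappa}{1-\theta}\Big\rceil-1\Big)H+\frac{A}{2\theta}\ln N.\tag{5}$$

*In particular,*

$$\beta\le R+\Big(\sqrt{\kappa H}+\sqrt{\tfrac12A\ln N}\Big)^2,\tag{6}$$

*and for problem (1),*

$$\beta\le R+H+A\ln N.\tag{7}$$

*Proof.* Let $x$ be the minimizer of (2). If $x_i$ is a grid point, put $l_i=u_i=x_i$. Otherwise, let $[l_i,u_i]$ be the cell containing $x_i$.

The polytope $P$ of Lemma 3 lies in $\mathcal F$ and contains $x$ in its relative interior. The function $\bar r$ is affine on $P$, and $x$ minimizes $q+\bar r$ there. Hence

$$q(p)+\bar r(p)=R+\|p-x\|^2\qquad(p\in P).$$

Take $Y$ from Proposition 2 and $p$ from Lemma 3. Then (3) reads

$$\beta\le R+(r-\bar r)(p)+\max_{y\in Y}\big(\|p-x\|^2-\|p-y\|^2\big).$$

Each $r_i-\bar r_i$ vanishes at the grid points and is at most $H$ elsewhere. Together with Lemma 3, this proves (5).

To obtain (6), bound the coefficient of $H$ by $\kappa/(1-\theta)$ and take the infimum over $\theta$. To obtain (7), set $\kappa=1$ and $\theta=1/2$. ∎

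The number of generators does not appear in these bounds, apart from its effect on $R$. We now show that the factor $1/2$ in (6) cannot be reduced, using a standard random covering code.

**Proposition 5.** *Fix $a,d,e>0$ and $\gamma<1/2$. There are instances of (1) with identical generators having these coefficients, and certificates for $s$ of arbitrarily large size $N$, such that $\beta\ge R+\gamma A\ln N$.*

*Proof.* Put $h=\pi/e$, $I_i=[0,h]$ and $D=nh/2$. Then $x_i=h/2$, and $q(p)=R+\|p-x\|^2$ on $\mathcal F$.

Choose a rational $\mu\in(0,1)$ with $\mu\le2d/A$, and take $n$ such that $(1-\mu)n/2$ is an integer. Set

$$\rho=\tfrac{1+\mu}{2}\ln(1+\mu)+\tfrac{1-\mu}{2}\ln(1-\mu)=\tfrac12\mu^2+O(\mu^4).$$

Fix $\sigma'\in\{\pm1\}^n$. A uniformly random $\sigma\in\{\pm1\}^n$ satisfies $\sigma^{\mathsf T}\sigma'\ge\mu n$ with probability at least

$$2^{-n}\binom{n}{(1-\mu)n/2}\ge\frac{\exp(-n\rho)}{n+1}.$$

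Draw $N=\lceil n(n+1)\exp(n\rho)\rceil$ such vectors independently. The probability that some $\sigma'$ is served by none of them is at most $2^n\exp(-n)<1$. Fix a successful draw, and let $Y$ consist of the points $y=x+\mu h\sigma/2$.

Write $p\in\mathcal F$ as $x+h\zeta/2$ with $\zeta\in[-1,1]^n$, and put $Z=\sum_i(1-|\zeta_i|)$. Let $\sigma'$ be a sign vector of $\zeta$, and choose a drawn $\sigma$ that serves it. Then $\sigma^{\mathsf T}\zeta\ge\mu n-Z$. Also, $s(p)=d\sum_i\cos(\pi\zeta_i/2)\ge dZ$. Therefore

$$f(p)-\|p-y\|^2\ \ge\ R+dZ+\frac A4\big(2\mu\,\sigma^{\mathsf T}\zeta-\mu^2n\big)\ \ge\ R+\frac{A\mu^2n}{4}.$$

By Proposition 2, the last expression is a bound $\beta$ with a certificate of size $N$. As $n\to\infty$, the ratio $(\beta-R)/(A\ln N)$ tends to $\mu^2/(4\rho)$. This exceeds $\gamma$ when $\mu$ is small enough. ∎

## V. Exponential work for every fleet and most demands

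From now on we consider problem (1), and $R$ and $x$ refer to the true ripple $s$. Let $\mathcal K$ be a compact set of generator data $(a,b,c,d,e,p^{\min},p^{\max})$ on which $a,d,e>0$ and $p^{\min}<p^{\max}$. The quantities $A$ and $H$ are bounded over all fleets drawn from $\mathcal K$.

**Theorem 6 (exponential size of certificates).** *For every $\alpha\in(0,1)$, there is $\tau_0>0$, depending only on $\mathcal K$ and $\alpha$, with the following property. For every fleet of $n$ generators from $\mathcal K$, all demands outside a subset of $[\sum_ip_i^{\min},\sum_ip_i^{\max}]$ of relative length at most $\alpha$ satisfy*

$$f^*\ge R+2\tau_0n.$$

*For these demands, every certificate for the ripple $s$ and the bound $f^*-\tau_0n$ has size*

$$N\ge\exp\big((\tau_0n-H)/A\big).\tag{8}$$

*Proof.* Let $a_0,d_0,e_0,w_0>0$ be lower bounds on $a,d,e$ and $p^{\max}-p^{\min}$ over $\mathcal K$. Let $\nu$ bound the number of grid points of a generator. Denote by $\delta_i$ the distance from $x_i$ to the nearest grid point.

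We first bound the gap in terms of the $\delta_i$. Put $\varphi_i=s_i-\bar s_i\ge0$. Strong convexity in (2) gives

$$f(p)-R\ge\sum_i\big[a_i(p_i-x_i)^2+\varphi_i(p_i)\big]\qquad(p\in\mathcal F).\tag{9}$$

Fix $0<\eta\le\pi/(2e_0)$, and suppose that $\delta_i\ge\eta$. This implies $e_i\eta\le\pi/2$. If $|p_i-x_i|\ge\eta/2$, the $i$th term of (9) is at least $a_0\eta^2/4$. Otherwise, the interval $[p_i-\eta/2,p_i+\eta/2]$ lies in one cell, and

$$\begin{aligned}\varphi_i(p_i)&\ge\varphi_i(p_i)-\tfrac12\big[\varphi_i(p_i-\eta/2)+\varphi_i(p_i+\eta/2)\big]\\&=s_i(p_i)\big(1-\cos(e_i\eta/2)\big)\\&\ge d_0\sin(e_0\eta/2)\big(1-\cos(e_0\eta/2)\big).\end{aligned}$$

In both cases, the term is at least a constant $\omega(\eta)>0$ that depends only on $\mathcal K$ and $\eta$.

We now show that, for most demands, many of the $\delta_i$ are at least $\eta$. For a price $\lambda$, let $x_i(\lambda)$ minimize $q_i(t)+\bar s_i(t)-\lambda t$ over $I_i$. This function of $\lambda$ is nondecreasing and Lipschitz with constant $1/(2a_0)$.

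The slopes of $\bar s_i$ lie in $[0,d_ie_i]$. Hence there is a bounded interval $\Lambda$, depending only on $\mathcal K$, on which every $x_i(\lambda)$ runs through all of $I_i$. The function $D(\lambda)=\sum_ix_i(\lambda)$ maps $\Lambda$ onto the demand range, and $x(\lambda)$ solves (2) for the demand $D(\lambda)$.

Let $E\subseteq\Lambda$ be the set of prices at which fewer than $\eta n$ indices have $\delta_i\ge\eta$. Its image has length

$$\begin{aligned}|D(E)|&\le\int_E\sum_ix_i'(\lambda)\,d\lambda\\&\le\sum_i\int_\Lambda\mathbf 1_{\{\delta_i<\eta\}}\,x_i'(\lambda)\,d\lambda+\frac{\eta n|\Lambda|}{2a_0}\\&\le\eta n\Big(2\nu+\frac{|\Lambda|}{2a_0}\Big).\end{aligned}$$

The last step uses the change of variable $t=x_i(\lambda)$: the points within $\eta$ of a grid point have total length at most $2\nu\eta$.

The demand range has length at least $nw_0$. We can therefore choose $\eta$, depending only on $\mathcal K$ and $\alpha$, so that $D(E)$ has relative length at most $\alpha$. Outside $D(E)$, inequality (9) gives $f^*-R\ge\eta\,\omega(\eta)\,n$. Put $\tau_0=\eta\,\omega(\eta)/2$. Then (8) follows from (7). ∎

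Suppose that Algorithm 1 of [1] stops with tolerance $\varepsilon$, and that its last MIQP is solved to an absolute gap $\varepsilon'$. The solver has then proved a bound of at least $f^*-\varepsilon-\varepsilon'$ for a quadratic model for $s$. If $\varepsilon+\varepsilon'\le\tau_0n$, this single MIQP is subject to (8), however its breakpoints were obtained.

The two fixed surrogates of [1] lie above $s$. If each $p_i^{\max}$ is a valve point, they have the same baseline $R$ as $s$, and their optimal values are at least $f^*$. Solving them to a gap of $\tau_0n$ is then subject to (8) as well, with $H=(\pi/2)\max_id_i$.

## VI. Finer models with auxiliary variables

Disaggregation introduces one epigraph variable for each term $q_i$ [7], [15]. We ask how many auxiliary variables are needed when they may be used in any linear way.

A *linearization with $G$ auxiliary variables* is a function

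$$L(p)=\min\{u^{\mathsf T}w:\ w\in\mathbb R^G,\ Uw\ge Cp+v\}$$

that is finite and at most $q$ on $\mathcal F$. Its *size* is $G$ plus the number of inequalities. Ordinary outer approximation has $G=1$, and full disaggregation has $G=n$.

**Theorem 7 (variables versus cuts).** *In the setting of Theorem 6, fix $0<\tau\le\tau_0$. There are positive constants $k_1,k_2,n_0$, depending only on $\mathcal K,\alpha,\tau$, with the following property. Let $n\ge n_0$ and $1\le G\le n$, and let the demand lie outside the exceptional set. Then the least size $N$ of a linearization with $G$ auxiliary variables such that $L+s\ge f^*-\tau n$ on $\mathcal F$ satisfies*

$$G\exp(k_1n/G-1)\le N\le G\exp(k_2n/G).$$

*Proof.* By linear programming duality, $L(p)$ is the maximum of $z^{\mathsf T}(Cp+v)$ over the vertices of $\{z\ge0:U^{\mathsf T}z=u\}$. A vertex has at most $G$ nonzero entries and is determined by its support. So $L$ is the maximum of at most

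$$\sum_{j=0}^G\binom Nj\le\exp\big(G(1+\ln(N/G))\big)$$

affine functions, each at most $q$ on $\mathcal F$. Proposition 1(b) and (8) give

$$G\big(1+\ln(N/G)\big)\ge(\tau_0n-H)/A\ge k_1n$$

for a suitable $k_1>0$ and all large $n$. This proves the lower bound.

For the upper bound, split each $I_i$ into $m$ equal intervals and take the tangents of $q_i$ at their midpoints. Their maximum lies below $q_i$ by at most $a_i|I_i|^2/(4m^2)$. This is at most $\tau$ for some $m$ depending only on $\mathcal K$ and $\tau$.

Partition the generators into $G$ groups of at most $\lceil n/G\rceil$ members. Give each group a variable, and require it to be at least every sum formed by choosing one tangent per member. Minimizing the sum of the group variables defines a linearization with $q-\tau n\le L\le q$. Its size is at most $G(1+m^{\lceil n/G\rceil})\le G\exp(k_2n/G)$. ∎

Polynomial size thus requires $G=\Omega(n/\log n)$, and $G=\lceil n/\ln n\rceil$ suffices.

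One can also stay within convex MIQP and change the objective. The construction below adapts the dual-informed projected perspective reformulation of [16]. Its gap estimate is the Shapley–Folkman argument of [17]. We include it to show that the surrogates themselves are not the cause of the barrier.

**Proposition 8.** *Let $r$ be a piecewise-linear ripple of height at most $H$, and put $g=q+r$. Minimizing $g$ over the feasible set of (1) is equivalent to a convex MIQP with one binary and one continuous variable per piece. Its continuous relaxation has value at least $g(\hat p)-H$ for some $\hat p\in\mathcal F$.*

*Proof.* Let $\lambda$ maximize the concave function

$$\Phi(\lambda)=\lambda D+\sum_i\min_{t\in I_i}\{g_i(t)-\lambda t\}.$$

The maximum is attained because the $g_i$ are Lipschitz and $D$ is feasible. Let $t_i^-$ and $t_i^+$ be the smallest and largest minimizers in the $i$th term. The one-sided derivatives of $\Phi$ show that $\sum_it_i^-\le D\le\sum_it_i^+$.

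Raise the outputs from $t_i^-$ to $t_i^+$, one at a time, until they sum to $D$. This gives $\hat p\in\mathcal F$ in which all coordinates but at most one are minimizers. For the remaining one, the convex function $q_i(t)-\lambda t$ is at most $\min_t\{g_i(t)-\lambda t\}$ at both $t_i^-$ and $t_i^+$, and hence between them. Since $r_i\le H$, we obtain $g(\hat p)\le\Phi(\lambda)+H$.

On the $j$th piece $[l_{ij},u_{ij}]$ of $g_i$, let $y_{ij}$ minimize $g_i(t)-\lambda t$, and let $g'_{ij}$ be the derivative of that piece at $y_{ij}$. Consider

$$\begin{aligned}\min\ &\sum_{i,j}\big[g_i(y_{ij})z_{ij}+g'_{ij}v_{ij}+a_iv_{ij}^2\big]\\ \text{s.t. }&\sum_{i,j}(y_{ij}z_{ij}+v_{ij})=D,\qquad\sum_jz_{ij}=1,\qquad z_{ij}\in\{0,1\},\\&(l_{ij}-y_{ij})z_{ij}\le v_{ij}\le(u_{ij}-y_{ij})z_{ij}.\end{aligned}$$

For binary $z$, the objective equals $g(p)$ with $p_i=\sum_j(y_{ij}z_{ij}+v_{ij})$. For fractional $z$, the choice of $y_{ij}$ ensures that $(g'_{ij}-\lambda)v_{ij}\ge0$. Using the balance equation, the objective is then at least

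$$\lambda D+\sum_{i,j}\big(g_i(y_{ij})-\lambda y_{ij}\big)z_{ij}\ \ge\ \Phi(\lambda).\qquad∎$$

With $m$ equal chords per quarter period, we have $0\le s_i-r_i\le\pi^2d_i/(32m^2)$. The root relaxation and the dispatch $\hat p$ then enclose $f^*$ in an interval of length at most

$$H+\frac{\pi^2}{32m^2}\sum_id_i.\tag{10}$$

For data in $\mathcal K$ and any fixed $\tau>0$, a constant $m$ makes (10) at most $\tau n$ for all large $n$.

## VII. Numerical results

The figures below are evaluations of the proved bounds, not solver runs. We take $M$ copies of the three-unit system of [2], which is case I of [1], with demand $850M$ MW. The last three columns are rounded.

| Unit | $a_i$ | $b_i$ | $c_i$ | $d_i$ | $e_i$ | $I_i$ | $x_i$ | $\delta_i$ | $a_ih_i^2$ |
|---|---|---|---|---|---|---|---|---|---|
| 1 | 0.001562 | 7.92 | 561 | 300 | 0.0315 | [100, 600] | 393.17 | 6.03 | 15.54 |
| 2 | 0.00194 | 7.85 | 310 | 200 | 0.042 | [100, 400] | 334.60 | 10.20 | 10.85 |
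| 3 | 0.00482 | 7.97 | 78 | 150 | 0.063 | [50, 200] | 122.23 | 22.36 | 11.99 |

Here $R\approx8194.36M$, $H=300$ and $A<15.54$. Each $x_i$ lies between two valve points, and $d_i\ge a_ih_i^2/2$.

These facts make the $i$th term of (9) at least $a_i\delta_i^2$. This is clear if $t=|p_i-x_i|$ is at least $\delta_i$. Otherwise, the term is at least $a_it^2+2d_i(\delta_i-t)/h_i\ge a_i\delta_i^2$. Summing gives $f^*>R+2.66M$.

The solution reported in [1] gives $f^*<8234.1M$. A relative gap of $10^{-4}$ therefore requires a bound $\beta>R+1.83M$. By (7),

$$\ln N\ge\frac{1.83M-300}{15.54}.$$

This estimate is vacuous for $M\le163$, so it does not conflict with the short running times in [1]. For $M=500$, that is, for 1500 generators, it gives $N>10^{17}$.

On the same instance, (10) with $m=32$ is below $398$, whereas $10^{-4}f^*>409$. The model of Proposition 8 thus meets the tolerance at its root. Both conclusions survive sufficiently small perturbations of the data that make all the generators distinct.

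## VIII. Conclusion

When the quadratic cost stays in the objective and is bounded through convex relaxations or tangent planes, the certified bound is at most $R+(1+o(1))\frac A2\ln N$ as $N\to\infty$, for fixed $H$, $A$ and $\kappa$. The leading constant is optimal. For large fleets with data in a compact set, this makes the MIQP approach of [1] exponential for most demands, regardless of its breakpoints, branching rule and feasibility cuts.

The barrier does not apply to models that interpolate the whole cost linearly [3], [6], or to the reformulation in Proposition 8. It also leaves open the small dynamic instances of [6], where ramp constraints make $\kappa$ large. A version of Lemma 3 that exploits the sparsity of those constraints would be a natural next step.
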